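\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb E}
\newcommand{\IP}{\mathbb P}
\newcommand{\HL}{\hat\mu_{\mathrm{HL}}}
\newcommand{\TRHL}{\hat\mu_{\mathrm{TRHL}}}
\newcommand{\tHL}{\hat\theta_{\mathrm{HL}}}
\newcommand{\tTR}{\hat\theta_{\mathrm{TRHL}}}
\newcommand{\tOR}{\hat\theta_{\mathrm{O}}}
\newcommand{\toP}{\stackrel{\IP}{\longrightarrow}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\title{The Price of Affine Equivariance for the Spatial Hodges-Lehmann Estimator under Ellipticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
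\maketitle

\begin{abstract}
The spatial Hodges-Lehmann estimator can be computed from the raw data or from data standardized by a scatter matrix. M\"ott\"onen, Nordhausen, Oja and Radojicic conjectured that the standardized, affine equivariant version is more efficient at non-spherical elliptical distributions, although the scatter matrix has to be estimated. For fixed dimension $p$ we prove this under their assumptions. We then let $p$ grow with the sample size $n$. We assume that the radius converges in distribution with a bounded third inverse moment, and that the four largest scatter eigenvalues do not exhaust the trace. Standardization by a multivariate $t$ scatter matrix is then asymptotically free as soon as $n-p\to\infty$, however slowly. It is at least as efficient as no standardization in every direction, and strictly more efficient if one eigenvalue is of the order of the trace. The condition $n-p\to\infty$ is sharp: if $n-p$ is constant, there are elliptical models in which the unstandardized estimator beats every affine equivariant estimator. Finally, the simultaneous signed-rank estimator of location and shape loses the $\sqrt n$ rate if $p/n$ has a limit in $(1/2,1)$ and the limiting radius has infinite variance.
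\end{abstract}

\section{Introduction}

For $p$-variate observations $y_1,\ldots,y_n$, the spatial Hodges-Lehmann (HL) estimator $\HL$ is the spatial median of the pairwise means $(y_i+y_j)/2$, $i<j$. It extends the estimator of Hodges and Lehmann (1963). Its limiting distribution goes back to Chaudhuri (1992), the related signed-rank test to M\"ott\"onen and Oja (1995), and efficiencies at spherical distributions were computed by M\"ott\"onen et al.\ (1997). See Oja (2010) for a general account. The estimator is not affine equivariant. The usual remedy is the transformation-retransformation method of Chakraborty et al.\ (1998), in which the data are first standardized by a scatter matrix. We write $\TRHL$ for the resulting estimator.

M\"ott\"onen et al.\ (2023) showed that $\HL$ and $\TRHL$ have the same limiting distribution under sphericity. After their Theorem 7 they conjectured that $\TRHL$ is the more efficient one at all other elliptical distributions, in spite of the price of estimating the scatter matrix. They suggested the signed-rank shape matrix for the standardization. They also began the high-dimensional theory, but only for $\HL$.

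\bigskip

In this paper we settle the conjecture for fixed $p$ and find how far it extends when $p\to\infty$. There are two things to determine, the gain from standardizing correctly and the price of estimating the standardization. For fixed $p$ there is no first order price, and we show that the gain is a positive definite matrix. For $p\to\infty$ we obtain the following results under Assumptions \ref{as:r} and \ref{as:S} below, which require neither positive moments nor sparsity.
\begin{itemize}
\item The gain is nonnegative in every direction. It vanishes in the limit exactly when the largest scatter eigenvalue is negligible relative to the trace.
\item With a multivariate $t$ scatter matrix the price is asymptotically zero whenever $n-p\to\infty$. Thus $n=p+\log\log p$ observations suffice, although $p(p+1)/2$ parameters are estimated.
\item If $n-p$ is constant, the conjecture fails for every scatter matrix.
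\item With the suggested signed-rank shape matrix, the efficiency is zero if $p/n\to\gamma\in(1/2,1)$ and the limiting radius has infinite variance.
\end{itemize}

The closest earlier result for fixed $p$ is that of Magyar and Tyler (2011), who proved the corresponding dominance for the spatial median. There the relative efficiency does not involve the radial distribution, whereas here it does. For growing $p$, expansions of the unstandardized spatial median are given by Zou et al.\ (2014) and Li and Xu (2022). The weights of M-estimators of scatter with a known center were studied by Couillet et al.\ (2015), Zhang et al.\ (2016) and Romanov et al.\ (2023) for $p/n$ bounded away from one. The fact that Tyler's weights recover the radii in that regime is the starting point of our Theorem \ref{th:free}. Zhao (2027) treats Hettmansperger-Randles tests with estimated centers, after a projection which keeps the dimension ratio away from one. Franks and Moitra (2020) and Lau and Ramachandran (2025) analyze Tyler's estimator through expansion properties of random frames, and our Lemma \ref{le:cut} is an inequality of that kind which remains useful as $p/n\to1$. Tyler (2010) showed that affine equivariant statistics degenerate when $n\le p+1$.

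The rest of the paper is arranged as follows. Section \ref{sec:review} recalls the estimators. Section \ref{sec:fixed} compares them in fixed dimension and Section \ref{sec:high} in the high-dimensional regime. Section \ref{sec:rank} deals with the signed-rank shape matrix. All proofs are collected in the Appendix.

\section{Review of the spatial HL-estimator and its transformation-retransformation version}\label{sec:review}

Throughout, $p\ge2$ and the observations follow the elliptical model
\[
y_i=\mu+\Sigma^{1/2}x_i,\qquad x_i=r_iu_i,\qquad i=1,\ldots,n .
\]
The radii $r_i>0$ are iid, the directions $u_i$ are iid uniform on the unit sphere and independent of the radii, and $\Sigma$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_p>0$. The $n\times p$ matrices with rows $y_i^\top$, $x_i^\top$ and $u_i^\top$ are $Y$, $X$ and $U$. The spatial sign is $u(x)=x/\|x\|$, with $u(0)=0$. We put
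\[
z_{ij}=(x_i+x_j)/2,\qquad r_{ij}=\|z_{ij}\|,\qquad u_{ij}=u(z_{ij}),\qquad a_p=\E r_{12}^{-1},
\]
and write $\ave$ for the average over $i$ or over $i\ne j$.

A positive definite statistic $S(Y)$ is a scatter matrix if $S(YB^\top+1_nb^\top)\propto BS(Y)B^\top$ for all nonsingular $B$ and all $b$. The transformation-retransformation estimator is $\TRHL(Y)=S^{1/2}\HL(YS^{-1/2})$. If $\Sigma$ is used in place of $S$, we speak of the \emph{oracle estimator}.

We measure an estimator $\hat\mu$ by its standardized error $\hat\theta=\Sigma^{-1/2}(\hat\mu-\mu)$. Then $\|\hat\theta\|$ is the Mahalanobis error. The standardized error $b^\top(\hat\mu-\mu)/(b^\top\Sigma b)^{1/2}$ of a linear combination is $v^\top\hat\theta$ with $v=u(\Sigma^{1/2}b)$. For positive definite $\Gamma$ let $\|x\|_\Gamma=(x^\top\Gamma x)^{1/2}$ and
\[
\hat\theta(\Gamma)=\argmin_\theta\ \ave\|z_{ij}-\theta\|_\Gamma .
\]
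The minimizer is almost surely unique for $n\ge3$ and does not depend on the scale of $\Gamma$. The standardized errors of the three estimators are
\[
\tHL=\hat\theta(\Sigma),\qquad \tOR=\hat\theta(I_p),\qquad \tTR=\hat\theta(S(X)^{-1}).
\]

Suppose that $a_p<\infty$ and define
\begin{equation}\label{eq:psi}
f(z)=\frac{z}{\|z\|_\Sigma},\quad J=\E\,\nabla f(z_{12}),\quad h=J^{-1}f,\quad
\psi_\Sigma(x)=2\,\E\,h(x+x_2),
\end{equation}
where $\nabla f$ is the Jacobian matrix. Let $V(\Sigma)=\E\{\psi_\Sigma(x_1)\psi_\Sigma(x_1)^\top\}$. In these coordinates, Theorems 6 and 7 of M\"ott\"onen et al.\ (2023) say the following. If the distribution of $y_1$ is fixed, $z_{12}$ has a bounded continuous density, and $\sqrt n(S(X)-I_p)=O_\IP(1)$ after a rescaling of $S$, then
\begin{equation}\label{eq:clt}
\sqrt n\,\tHL\tod N_p(0,V(\Sigma))\quad\text{and}\quad \sqrt n\,\tTR\tod N_p(0,V(I_p)).
\end{equation}

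\section{Efficiency in fixed dimension}\label{sec:fixed}

\begin{theorem}\label{th:fixed}
Let $a_p<\infty$. Then $V(\Sigma)-V(I_p)$ is positive definite, unless $\Sigma\propto I_p$ or the coordinates of $x_1$ are uniformly distributed on an interval. In these two cases $V(\Sigma)=V(I_p)$. The second case cannot occur if $z_{12}$ has a bounded density.
\end{theorem}

Under the assumptions of \eqref{eq:clt}, the affine equivariant estimator therefore has a strictly smaller limiting variance in every direction, at every non-spherical elliptical distribution. This is the conjecture. The second case of equality is exemplified by the uniform distribution on a sphere in $\mathbb R^3$ and by its projection on a plane.

The proof expands the kernel $h$ in spherical harmonics. The component of degree one does not depend on $\Sigma$, and the other components only add uncorrelated noise.

\section{High-dimensional case}\label{sec:high}

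From now on $n\to\infty$ and $p=p_n\to\infty$. The matrix $\Sigma$ and the distribution of $r_1$ may depend on $n$.

\begin{assumption}\label{as:r}
The radius $r_1$ converges in distribution to a random variable $\rho$ with values in $(0,\infty)$, and $\limsup\E r_1^{-3}<\infty$.
\end{assumption}

\begin{assumption}\label{as:S}
$\limsup\,(\lambda_1+\lambda_2+\lambda_3+\lambda_4)/\tr\Sigma<1$.
\end{assumption}

A scale factor can be moved from $r_1$ to $\Sigma$. Assumption \ref{as:r} therefore covers the normal distribution and the $t$ distributions with any fixed degrees of freedom. Assumption \ref{as:S} is only used for the unstandardized estimator. It allows arbitrarily small eigenvalues and strong common factors. We write
\[
w(s)=\E(s^2+\rho^2)^{-1/2}\qquad\text{and}\qquad
\sigma^2=\frac{\E\{\rho^2w(\rho)^2\}}{\{\E w(\rho)\}^2}.
\]
The first result describes the gain. It needs no relation between $p$ and $n$.

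\begin{theorem}\label{th:gain}
Let Assumptions \ref{as:r} and \ref{as:S} hold. For any deterministic sequence of unit vectors $v$, the numbers $\delta_n^2=p\,v^\top\{V(\Sigma)-V(I_p)\}v$ are bounded, and along every subsequence on which $\delta_n^2\to\delta^2$,
\[
\sqrt{np}\,\big(v^\top\tOR,\ v^\top(\tHL-\tOR)\big)\tod N_2\big(0,\diag(\sigma^2,\delta^2)\big).
\]
There is a $c>0$, not depending on $v$, such that
\[
\delta_n^2\ge c\,\Big(\frac{\lambda_1-\lambda_p}{\tr\Sigma}\Big)^2
\]
for all large $n$. If $\lambda_1/\tr\Sigma\to0$, then $\delta_n^2\to0$.
\end{theorem}

To realize the gain we use the following classical scatter matrix.

\begin{definition}\label{def:t}
Let $\nu\ge1$ be fixed. The $t_\nu$ M-estimator of location and scatter is the solution $(\bar y,S)$ of
\[
\ave\omega_i(y_i-\bar y)=0\qquad\text{and}\qquad \ave\omega_i(y_i-\bar y)(y_i-\bar y)^\top=S,
\]
where $\omega_i=(\nu+p)/(\nu+\|y_i-\bar y\|_{S^{-1}}^2)$.
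\end{definition}

Kent and Tyler (1991) showed that the solution exists and is unique if every affine subspace of dimension $q<p$ contains fewer than $n(q+\nu)/(p+\nu)$ observations. In our model this holds almost surely when $n>p+\nu$. The value of $\nu$ need not be related to the distribution of the data.

\begin{theorem}\label{th:free}
Let Assumption \ref{as:r} hold, let $n-p\to\infty$, and let $\TRHL$ use the scatter matrix of Definition \ref{def:t}. Then, for every sequence $\Sigma$ and every deterministic sequence of unit vectors $v$,
\[
n\|\tOR\|^2\toP\sigma^2,\qquad \sqrt n\,\|\tTR-\tOR\|\toP0,\qquad \sqrt{np}\;v^\top(\tTR-\tOR)\toP0 .
\]
\end{theorem}

When $p/n$ does not tend to zero, the proof does not use consistency of $S$. It uses that the weights $\omega_i$ nearly equalize the leverages of the observations, and that essentially only the weights proportional to $r_i^{-2}$ can do so. Theorems \ref{th:gain} and \ref{th:free} together give the high-dimensional form of the conjecture.

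\begin{corollary}\label{co:main}
Under the conditions of Theorem \ref{th:free} and Assumption \ref{as:S},
\[
\frac{\sqrt{np}\;v^\top\tTR}{\sigma}\tod N(0,1)\qquad\text{and}\qquad
\frac{\sqrt{np}\;v^\top\tHL}{(\sigma^2+\delta_n^2)^{1/2}}\tod N(0,1).
\]
\end{corollary}

The relative efficiency is thus $1+\delta_n^2/\sigma^2$. For an equicorrelation matrix with a fixed correlation in $(0,1)$, for example, it stays above a constant larger than one in every direction. We show next that the condition $n-p\to\infty$ cannot be weakened by any choice of scatter matrix.

\begin{theorem}\label{th:nec}
Let $n=p+1+m$ with $m\ge0$ fixed. Let $x_i=s_ig_i$, where $g_i\sim N_p(0,I_p/p)$ and, independently, $s_i^2=1\pm\varepsilon$ with equal probabilities. For every sufficiently small $\varepsilon>0$, depending only on $m$, there is an $\eta>0$ such that the standardized errors of every sequence of affine equivariant location estimators satisfy
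\[
\IP(n\|\hat\theta\|^2\ge\sigma^2+\eta)\to1 .
\]
\end{theorem}

The error of an affine equivariant estimator is spherically distributed. In this model $\sqrt{np}\,v^\top\hat\theta$ is therefore asymptotically no more concentrated around zero than $N(0,\sigma^2+\eta)$. By Theorem \ref{th:gain}, $\HL$ has the limit $N(0,\sigma^2)$ for all $\Sigma$ with $\lambda_1/\tr\Sigma\to0$, spherical or not.

The obstruction comes from affine equivariance itself. If equivariance is given up, the oracle can be matched for arbitrarily large $p$.

\begin{corollary}\label{co:large}
Let Assumption \ref{as:r} hold and $p\ge n/2$. Let $y_i'$ consist of the first $\lfloor n/2\rfloor$ coordinates of $y_i$, and let $S'$ and $\hat\mu'$ be the scatter matrix of Definition \ref{def:t} and the estimator $\TRHL$ for these data. Put
\[
W_i=\frac1n\sum_{j\ne i}\|(y_i'+y_j')/2-\hat\mu'\|_{(S')^{-1}}^{-1}.
\]
With probability tending to one the $W_i$ are finite, and the conclusions of Theorem \ref{th:free} hold with $\sum W_iy_i/\sum W_i$ in place of $\TRHL$.
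\end{corollary}

\section{Standardization with the signed-rank shape matrix}\label{sec:rank}

The standardization suggested by M\"ott\"onen et al.\ (2023, Definition 3) is the following.

\begin{definition}\label{def:sr}
For a vector $\hat\mu$ and a positive definite $S$, let $e_i=S^{-1/2}(y_i-\hat\mu)$ and $q_i=n^{-1}\sum_{j=1}^nu(e_i+e_j)$. The pair $(\hat\mu,S)$ is a simultaneous signed-rank estimate if $\sum q_i=0$ and $\sum q_iq_i^\top\propto I_p$.
\end{definition}

\begin{theorem}\label{th:sr}
Let Assumption \ref{as:r} hold with $\E\rho^2=\infty$, and let $p/n\to\gamma\in(1/2,1)$. For every $L<\infty$, with probability tending to one, every simultaneous signed-rank estimate satisfies
\[
\sqrt n\,\|\Sigma^{-1/2}(\hat\mu-\mu)\|>L .
\]
\end{theorem}

The theorem applies to all solutions and makes no claim about their existence or uniqueness. It covers the multivariate Cauchy and $t_2$ distributions, at which the estimator of Theorem \ref{th:free} has $\sqrt n\|\tTR\|\toP\sigma<\infty$. The reason for the failure is that the equations force $\|q_i\|^2\le n/(2p)$. A remote observation has a signed-rank of length close to one. For $p>n/2$ the shape matrix must therefore pull all outliers back into the data cloud, where they are no longer downweighted.

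\section{Conclusion}

Under ellipticity and the stated assumptions, standardization by a $t$ scatter matrix never lowers the limiting efficiency of the spatial HL-estimator as long as $n-p\to\infty$. No affine equivariant estimator has this property when $n-p$ is constant. In fixed dimension all $\sqrt n$-consistent scatter matrices lead to the same limit, but in high dimension the choice can decide between oracle efficiency and efficiency zero. We have not treated non-elliptical distributions, the unstandardized estimator with $p\to\infty$ when Assumption \ref{as:S} fails, or the signed-rank shape matrix for $\gamma\le1/2$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Chakraborty, B., Chaudhuri, P., \& Oja, H. (1998). Operating transformation retransformation on spatial median and angle test. \emph{Statistica Sinica}, 8, 767--784.
\item Chaudhuri, P. (1992). Multivariate location estimation using extension of $R$-estimates through $U$-statistics type approach. \emph{The Annals of Statistics}, 20, 897--916.
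\item Couillet, R., Pascal, F., \& Silverstein, J. W. (2015). The random matrix regime of Maronna's M-estimator with elliptically distributed samples. \emph{Journal of Multivariate Analysis}, 139, 56--78.
\item Franks, W. C., \& Moitra, A. (2020). Rigorous guarantees for Tyler's M-estimator via quantum expansion. \emph{Proceedings of the 33rd Conference on Learning Theory}.
\item Hodges, J. L., \& Lehmann, E. L. (1963). Estimates of location based on rank tests. \emph{The Annals of Mathematical Statistics}, 34, 598--611.
\item Kent, J. T., \& Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. \emph{The Annals of Statistics}, 19, 2102--2119.
\item Lau, L. C., \& Ramachandran, A. (2025). Optimal bounds for Tyler's M-estimator for elliptical distributions. arXiv:2510.13751.
\item Ledoux, M., \& Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
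\item Li, W., \& Xu, Y. (2022). Asymptotic properties of high-dimensional spatial median in elliptical distributions with application. \emph{Journal of Multivariate Analysis}, 190, 104975.
\item Magyar, A., \& Tyler, D. E. (2011). The asymptotic efficiency of the spatial median for elliptically symmetric distributions. \emph{Sankhya B}, 73, 165--192.
\item Meckes, E. S. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.
\item M\"ott\"onen, J., Nordhausen, K., Oja, H., \& Radojicic, U. (2023). The asymptotic properties of the one-sample spatial rank methods. arXiv:2308.06264.
\item M\"ott\"onen, J., \& Oja, H. (1995). Multivariate spatial sign and rank methods. \emph{Journal of Nonparametric Statistics}, 5, 201--213.
\item M\"ott\"onen, J., Oja, H., \& Tienari, J. (1997). On the efficiency of multivariate spatial sign and rank tests. \emph{The Annals of Statistics}, 25, 542--552.
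\item Oja, H. (2010). \emph{Multivariate Nonparametric Methods with R}. Springer.
\item Romanov, E., Kur, G., \& Nadler, B. (2023). Tyler's and Maronna's M-estimators: Non-asymptotic concentration results. \emph{Journal of Multivariate Analysis}, 196, 105184.
\item Tyler, D. E. (2010). A note on multivariate location and scatter statistics for sparse data sets. \emph{Statistics \& Probability Letters}, 80, 1409--1413.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Zhang, T., Cheng, X., \& Singer, A. (2016). Mar\v{c}enko-Pastur law for Tyler's M-estimator. \emph{Journal of Multivariate Analysis}, 149, 114--123.
\item Zhao, P. (2027). Projected Hettmansperger-Randles tests for high-dimensional two-sample problems. arXiv:2612.45135.
\item Zou, C., Peng, L., Feng, L., \& Wang, Z. (2014). Multivariate sign-based high-dimensional tests for sphericity. \emph{Biometrika}, 101, 229--236.
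\end{list}

\appendix
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section*{Appendix A: Proofs and auxiliary results}

The letters $c,C$ denote positive constants which do not depend on $n$, and ``w.h.p.'' means with probability tending to one. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The $k$th coordinate of $x$ is $x^{(k)}$. We put $t_n=n^{-9/20}$.

If a symmetric kernel $K$ takes values in a Hilbert space, possibly depending on $n$, and $\E\|K\|^2=O(1)$, then the Hoeffding decomposition gives, in norm,
\begin{equation}\label{eq:U}
\ave K(x_i,x_j)-\E K=2\ave\{K_1(x_i)-\E K\}+O_\IP(n^{-1})=O_\IP(n^{-1/2}),
\end{equation}
where $K_1(x)=\E K(x,x_2)$.

Up to the end of the proof of Theorem \ref{th:gain} we assume, after a rotation and a rescaling, that $\Sigma$ is diagonal with trace $p$. By the symmetry under coordinate sign changes, $J$ and $V(\Sigma)$ are then diagonal. Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$, let $\|\cdot\|_2$ be the $L^2$ norm for the uniform distribution on the sphere, and let $P_l$ be the Gegenbauer polynomial with $P_l(1)=1$. Write $h_{kl}$ for the component of $h^{(k)}$ in $\mathcal H_l$, which is zero for even $l$, and put
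\[
\beta_l(s)=\E\{P_l(u_1^\top u_{12})\mid r_1=s\}.
\]

\begin{lemma}\label{le:harm}
Let $a_p<\infty$ and $g\sim N_p(0,I_p)$.

(a) $J=(p-1)a_p\E\{f(u_1)u_1^\top\}$.

(b) The vectors $\psi_{I_p}(x_1)$ and $\psi_\Sigma(x_1)-\psi_{I_p}(x_1)$ are uncorrelated, and
\begin{equation}\label{eq:gain}
V_{kk}(\Sigma)-V_{kk}(I_p)=4\sum_{l=3,5,\ldots}\E\{\beta_l(r_1)^2\}\,\|h_{kl}\|_2^2 .
\end{equation}

(c) For odd $l$ and $j\ne k$, the harmonic polynomial $Y_l(x)=\mathrm{Re}\,(x^{(k)}+\mathrm ix^{(j)})^l$ satisfies
\begin{equation}\label{eq:int}
\E\{f^{(k)}(g)Y_l(g)\}=\frac{l!!}{\sqrt\pi}\int_0^\infty t^{-1/2}\,b_k(b_k-b_j)^{(l-1)/2}\prod_{i=1}^pb_i^{1/2}\,dt,
\end{equation}
where $b_i=(1+2t\lambda_i)^{-1}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:harm}]
(a) The function $f$ is bounded and $\nabla f$ is locally integrable, so Gaussian integration by parts gives $\E\{f(g)g^\top\}=\E\nabla f(g)$. Now use that $f$ and $\nabla f$ are homogeneous of degrees $0$ and $-1$, that $z_{12}$ is spherical, and that $\E\|g\|/\E\|g\|^{-1}=p-1$.

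(b) By (a), $\E\{h(u_1)u_1^\top\}=I_p/\{(p-1)a_p\}$. Hence
\begin{equation}\label{eq:h1}
h_{k1}(u)=\frac{p\,u^{(k)}}{(p-1)a_p}
\end{equation}
for every $\Sigma$, and for $\Sigma=I_p$ this is all of $h^{(k)}$. For $s>0$ and unit vectors $e$ define $T_s\varphi(e)=\E\varphi(u(se+x_2))$. Since $u(su_1+x_2)$ is uniform, $T_s$ is a contraction on $L^2$ of the sphere. It commutes with all orthogonal transformations, so it acts on $\mathcal H_l$ as a scalar. Evaluation of a zonal harmonic at its pole shows that the scalar is $\beta_l(s)$. Thus $\psi_\Sigma^{(k)}(se)=2\sum_l\beta_l(s)h_{kl}(e)$, and the term $l=1$ is $\psi_{I_p}^{(k)}(se)$. Both claims follow from the orthogonality of the spaces $\mathcal H_l$.

(c) Insert $\|g\|_\Sigma^{-1}=\pi^{-1/2}\int_0^\infty t^{-1/2}\exp(-t\|g\|_\Sigma^2)\,dt$. The exponential changes the variances of the coordinates to $b_i$ and produces the factor $\prod b_i^{1/2}$. With these variances, Wick's formula gives $\E\{g^{(k)}(g^{(k)}+\mathrm ig^{(j)})^l\}=l!!\,b_k(b_k-b_j)^{(l-1)/2}$.
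\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
Suppose that $\Sigma$ is not proportional to $I_p$. For each $k$ there is a $j$ with $\lambda_j\ne\lambda_k$. The integrand in \eqref{eq:int} then has a constant nonzero sign, so $h_{kl}\ne0$ for all odd $l$. By \eqref{eq:gain}, the diagonal matrix $V(\Sigma)-V(I_p)$ is zero if
\begin{equation}\label{eq:zero}
\beta_l(r_1)=0\quad\text{almost surely for all odd }l\ge3,
\end{equation}
and is positive definite otherwise.

The function $\varphi(e)=\mathrm{sign}(e^{(1)})$ has a nonzero component in every $\mathcal H_l$ with $l$ odd. Indeed, the Gegenbauer differential equation gives
\[
\int_0^1P_l(t)(1-t^2)^{(p-3)/2}dt=\frac{P_l'(0)}{l(l+p-2)}\ne0 .
\]
Moreover $T_s\varphi(e)=2F_1(se^{(1)})-1$, where $F_1$ is the continuous cdf of $x_1^{(1)}$. So \eqref{eq:zero} holds if and only if $F_1$ is affine on $[-r_1,r_1]$ almost surely. As $r_1$ and $|x_1^{(1)}|$ have the same essential supremum, this means that $F_1$ is uniform.

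In that case $z_{12}$ has the characteristic function $\{\sin(b\|\xi\|)/(b\|\xi\|)\}^2$ for some $b>0$, which is not integrable for $p\ge2$. A nonnegative characteristic function of a bounded density is integrable, and the last claim follows.
\end{proof}

\begin{lemma}\label{le:mom}
(a) Under Assumption \ref{as:r}, $\E\{(1+r_1)/r_{12}\}^6=O(1)$, $a_p\to2\E w(\rho)$, $\liminf\E\beta_3(r_1)>0$, and uniformly in $s>0$,
\[
(1+s)\{\E(s^2+r_2^2)^{-1/2}-w(s)\}\to0\qquad\text{and}\qquad\beta_1(s)-sw(s)\to0 .
\]
(b) Under Assumption \ref{as:S}, $\E\|u_1\|_\Sigma^{-9/2}=O(1)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:mom}]
(a) Let $\zeta=|u_1^\top u_2|$. Then $\zeta\toP0$, $\E(1-\zeta)^{-3}=O(1)$, and
\[
4r_{12}^2\ge(1-\zeta)(r_1^2+r_2^2)\ge(1-\zeta)\max(r_1^2,2r_1r_2).
\]
This gives the moment bound and, by uniform integrability, the limit of $a_p$. The functions $\E(s^2+r_2^2)^{-1/2}$ and $s\E(s^2+r_2^2)^{-1/2}$ are monotone in $s$ and converge pointwise on $[0,\infty]$ to continuous limits, hence uniformly. The claims on $\beta_1$ and $\beta_3$ follow from $u_1^\top u_{12}=r_1(r_1^2+r_2^2)^{-1/2}+O(\zeta)$, $P_1(t)=t$ and $P_3(t)=t^3+O(1/p)$.

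(b) Divide the indices into five classes modulo 5. The eigenvalues in each class sum to at least $\frac15\sum_{k\ge5}\lambda_k\ge cp$. Draw one index from each class with probability proportional to $\lambda_k$ and apply Jensen's inequality. For $g\sim N_p(0,I_p)$ this gives $\E\|g\|_\Sigma^{-9/2}\le\E(cp\chi_5^2)^{-9/4}\le Cp^{-9/4}$. The left side equals $\E\|g\|^{-9/2}\,\E\|u_1\|_\Sigma^{-9/2}$, and $\E\|g\|^{-9/2}\ge p^{-9/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gain}]
Write $N=\|\cdot\|_\Sigma$, $\langle\cdot,\cdot\rangle$ for its inner product, $N_{ij}=N(z_{ij})$ and $\hat\theta=\tHL$. Since $r_{12}$ and $u_{12}$ are independent, Lemma \ref{le:mom} gives $\E N_{12}^{-9/2}=O(1)$. As $n^2t_n^{9/2}\to0$, we have $\min N_{ij}>2t_n$ w.h.p. Further,
\[
J=\alpha I_p-H,\qquad \alpha=\E N_{12}^{-1},\qquad H=\E(z_{12}z_{12}^\top\Sigma/N_{12}^3).
\]
By Lemma \ref{le:harm}(a) and the Cauchy-Schwarz inequality,
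\[
C\ge\alpha\ge J_{kk}\ge(p-1)a_p(\E|u_1^{(k)}|)^2/\E N(u_1)\ge c .
\]

\emph{Rate.} Let $F(\theta)=\ave f(z_{ij}-\theta)$. For $N(\theta)\le t_n$, this is the negative gradient of the convex objective function with respect to $\langle\cdot,\cdot\rangle$. With $\hat J=\ave\nabla f(z_{ij})$, Taylor's formula gives
\[
N\{F(\theta)-F(0)+\hat J\theta\}\le CN(\theta)^2\ave N_{ij}^{-2}.
\]
By \eqref{eq:U}, $N(F(0))=O_\IP(n^{-1/2})$. The operator norm of $\hat J-J$ with respect to $N$ is also $O_\IP(n^{-1/2})$: apply \eqref{eq:U} to the scalar part and, in the Hilbert-Schmidt norm, to the rest. Hence, w.h.p., for all $N(\theta)\le t_n$,
\[
\langle\theta,F(\theta)\rangle\le N(\theta)N(F(0))-cN(\theta)^2 .
\]
This is negative for $N(\theta)=t_n$. Therefore $N(\hat\theta)<t_n$, $F(\hat\theta)=0$, and $N(\hat\theta)=O_\IP(n^{-1/2})$.

\emph{Expansion in one direction.} Let $b$ be deterministic with $\|b\|\le C$, and let $\zeta_{ij}=\sqrt p\,b^\top z_{ij}$. All moments of $\sqrt p\,b^\top u_{12}$ are bounded. By H\"older's inequality and Lemma \ref{le:mom}, so are $\E|\zeta_{12}/N_{12}|^3$, $\E(\zeta_{12}^2/N_{12}^4)$ and $\E(|\zeta_{12}|/N_{12}^3)$. Multiply $F(\hat\theta)=0$ by $\sqrt p\,b^\top$ and expand $1/N(z_{ij}-\hat\theta)$ to get
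\[
\{\alpha+O_\IP(n^{-1/2})\}\sqrt p\,b^\top\hat\theta
=\ave\frac{\zeta_{ij}}{N_{ij}}+\Big\langle\ave\frac{\zeta_{ij}z_{ij}}{N_{ij}^3},\hat\theta\Big\rangle+O_\IP(n^{-1}).
\]
The right side is $O_\IP(n^{-1/2})$, and hence so is $\sqrt p\,b^\top\hat\theta$. By \eqref{eq:U}, the inner product equals $\sqrt p\,b^\top H\hat\theta+O_\IP(n^{-1})$. Thus $\sqrt p\,b^\top J\hat\theta=\ave\zeta_{ij}/N_{ij}+O_\IP(n^{-1})$. With $b=J^{-1}v$, \eqref{eq:U} gives
\[
\sqrt{np}\,v^\top\hat\theta=n^{-1/2}\sum_i\sqrt p\,v^\top\psi_\Sigma(x_i)+O_\IP(n^{-1/2}).
\]
The summands are centered and have bounded third absolute moments. The same holds for $\Sigma=I_p$, where by \eqref{eq:h1} their variance is $4p^2\E\beta_1(r_1)^2/\{(p-1)a_p\}^2\to\sigma^2$. Boundedness of $\delta_n^2$ and the joint limit follow from Lemma \ref{le:harm}(b) and Lyapunov's theorem.

\emph{Size of the gain.} It suffices to consider coordinate vectors $v$. For the lower bound assume $\lambda_1>\lambda_p$ and, given $k$, choose $j$ with $|\lambda_k-\lambda_j|\ge(\lambda_1-\lambda_p)/2$. For $1/(2p)\le t\le1/p$ we have $b_i\ge1/3$, $\prod b_i^{1/2}\ge e^{-1}$ and $|b_k-b_j|=2t|\lambda_k-\lambda_j|b_kb_j$. So for $l=3$ the absolute value of \eqref{eq:int} is at least $c(\lambda_1-\lambda_p)p^{-3/2}$. By the Cauchy-Schwarz inequality it is at most $J_{kk}\|h_{k3}\|_2\{\E Y_3(g)^2\}^{1/2}\le C\|h_{k3}\|_2$. The lower bound now follows from \eqref{eq:gain} and Lemma \ref{le:mom}(a).

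If $\lambda_1/p\to0$, then $N(u_1)\toP1$. Since $h_{k1}$ is the best linear approximation of $h^{(k)}$, \eqref{eq:gain} and Lemma \ref{le:mom}(b) give
\[
\delta_n^2\le4p\max_k\|h^{(k)}-u^{(k)}/J_{kk}\|_2^2\le C[\E\{N(u_1)^{-1}-1\}^4]^{1/2}\to0 .\qedhere
\]
\end{proof}

For the remaining proofs let $\chi_i>0$ be independent of each other and of the data, with $p\chi_i^2$ chi-squared on $p$ degrees of freedom. Then $g_i=\chi_iu_i\sim N_p(0,I_p/p)$ and $x_i=s_ig_i$ with $s_i=r_i/\chi_i$. Let $G$ have rows $g_i^\top$, and let $P$ be the orthogonal projection onto its column space. A subscript $B$ selects the rows in $B$.

\begin{lemma}\label{le:rm}
(a) $\E\|U\|\le C(1+\sqrt{n/p})$, and w.h.p.\ $\|U_B\|^2\le C\{1+|B|\log(en/|B|)/p\}$ for all nonempty $B$. If $p/n\to0$, then $\|(p/n)U^\top U-I_p\|\toP0$.

(b) If $\liminf p/n>0$, then $\max|\chi_i-1|\toP0$, and there is a $c_0>0$ such that w.h.p.\ $\|U^\top b\|\ge\|b\|/2$ for all $b\in\mathbb R^n$ with at most $c_0n$ nonzero entries.
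\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:rm}]
The rows of $\sqrt p\,U_B$ are independent, isotropic and sub-Gaussian. With probability at least $1-2e^{-t^2}$, all its singular values are therefore within $C(\sqrt p+t)$ of $|B|^{1/2}$ (Vershynin, 2018, Theorem 4.6.1). This and a union bound give (a). Part (b) follows from chi-squared tail bounds and the restricted isometry property of $G^\top$ (Vershynin, 2018, Theorem 10.5.11).
\end{proof}

\begin{lemma}\label{le:pert}
Let Assumption \ref{as:r} hold and put $\tilde\theta=\ave w(r_i)x_i/\E w(\rho)$. Then $n\|\tilde\theta\|^2\toP\sigma^2$ and $\sqrt n\|\tOR-\tilde\theta\|\toP0$. If $p\le n$ and $\varepsilon_n\to0$, then
\[
\sup_{\|\Gamma-I_p\|\le\varepsilon_n}\sqrt n\,\|\hat\theta(\Gamma)-\tilde\theta\|\toP0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:pert}]
Since $sw(s)\le1$, the diagonal terms of $n\|\tilde\theta\|^2$ sum to $\sigma^2+o_\IP(1)$. The sum of the other terms has mean zero and variance $O(1/p)$.

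We prove the other two claims together, taking $\varepsilon_n=0$ if $p>n$. Let $F_\Gamma(\theta)=\ave(z_{ij}-\theta)/\|z_{ij}-\theta\|_\Gamma$. By Lemma \ref{le:mom}, $\min r_{ij}>4t_n$ w.h.p. For $\|\theta\|\le t_n$ we then have
\[
F_\Gamma(\theta)=F_\Gamma(0)-\theta\ave\|z_{ij}-\theta\|_\Gamma^{-1}+\ave b_{ij}u_{ij},\qquad |b_{ij}|\le C\|\theta\|/r_{ij}.
\]
Here $\|\ave b_{ij}u_{ij}\|^2\le\|\ave u_{ij}u_{ij}^\top\|\ave b_{ij}^2$, and the first factor is at most $1/p+O_\IP(n^{-1/2})$. Hence $F_\Gamma(\theta)=F_\Gamma(0)-a_p\theta+o_\IP(\|\theta\|)$, uniformly in $\Gamma$ and $\theta$. By \eqref{eq:U} and Lemma \ref{le:mom},
\[
F_{I_p}(0)=2\ave\beta_1(r_i)u_i+O_\IP(n^{-1})=a_p\tilde\theta+o_\IP(n^{-1/2}).
\]
We show below that
\begin{equation}\label{eq:sup}
\E\sup_\Gamma\|F_\Gamma(0)-F_{I_p}(0)\|\le C\varepsilon_nn^{-1/2}.
\end{equation}
It follows that w.h.p.\ $\theta^\top\Gamma F_\Gamma(\theta)<0$ for all $\Gamma$ and $\|\theta\|=t_n$. By convexity $\hat\theta(\Gamma)$ lies inside this sphere, and $F_\Gamma(\hat\theta(\Gamma))=0$ gives the claims.

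To prove \eqref{eq:sup}, let $\Delta=\Gamma-I_p$ and $\varphi(t)=(1+t)^{-1/2}-1$, which is $2$-Lipschitz on $[-1/2,1/2]$. The difference in \eqref{eq:sup} is $\ave u_{ij}\varphi(u_{ij}^\top\Delta u_{ij})$. Write it as an average of means over $n'=\lfloor n/2\rfloor$ disjoint pairs. By Jensen's inequality and symmetry, the left side of \eqref{eq:sup} is at most $\E\sup_{\|v\|=1}Z_v/n'$, where
\[
Z_v=\sup_\Delta\sum_{i\le n'}\epsilon_i(v^\top u_i)\varphi(u_i^\top\Delta u_i)
\]
and the $\epsilon_i$ are independent random signs. Condition on $U$. Apply the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) to the $2$-Lipschitz maps $t\mapsto(v^\top u_i)\varphi(t/v^\top u_i)$. Since $\|\Delta\|_F\le\varepsilon_n\sqrt p$, it gives
\[
\E(Z_v\mid U)\le C\varepsilon_n\sqrt p\ \E\Big(\Big\|\sum_{i\le n'}\epsilon_i(v^\top u_i)u_iu_i^\top\Big\|_F\Bigm|U\Big)\le C\varepsilon_n\sqrt p\,\|U\| .
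\]
A change of $\epsilon_i$ changes $Z_v$ by at most $4\varepsilon_n|v^\top u_i|$. By the bounded differences inequality, the centered $Z_v$ is sub-Gaussian with parameter $C\varepsilon_n\|U\|$. The supremum over $v$ is at most twice the maximum over a $1/2$-net with at most $5^p$ points. Its conditional expectation is therefore at most $C\varepsilon_n\sqrt p\,\|U\|$, and Lemma \ref{le:rm}(a) gives \eqref{eq:sup}.
\end{proof}

For $\tau\in(0,\infty)^n$ and $p<n$ define the leverages
\[
\ell_i(\tau)=\tau_i\,g_i^\top\Big(\sum_j\tau_jg_jg_j^\top\Big)^{-1}g_i .
\]
They are the diagonal entries of the projection onto the column space of $\diag(\tau)^{1/2}G$. The next lemma holds simultaneously for all $\tau$, so it can be applied to weights that depend on the data.

\begin{lemma}\label{le:cut}
Let $k_n=p(n-p)/n\to\infty$. W.h.p.\ the following holds for all $\tau$, all $b>0$ and all $\eta>0$. With $A=\{i:\tau_i>b\}$ and $A'=\{i:\tau_i\ge(1+\eta)b\}$,
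\[
\sum_{i\in A}\ell_i(\tau)\ge\frac{p|A|}{n}+\frac{\eta}{1+\eta}\,\frac{|A'|\,|A^c|}{n^2}\,k_n-C\sqrt{k_n}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:cut}]
We can write $P=OP_0O^\top$ with $P_0$ fixed and $O$ Haar distributed on $SO(n)$. A function of $O$ which is $2$-Lipschitz in the Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$ (Meckes, 2019, Theorem 5.17). The Frobenius norms of the at most $2\cdot4^n$ submatrices of $P$ and $I_n-P$ are such functions. So w.h.p.\ all of them are within $C$ of their root mean squares.

We have $\E P_{ii}=p/n$, $\sum_jP_{ij}^2=P_{ii}$ and $\E P_{ij}^2=k_n/\{(n-1)(n+2)\}$ for $i\ne j$. Using $P$ if $p\le n/2$ and $I_n-P$ otherwise, we get for all disjoint $B,B'$,
\begin{equation}\label{eq:P}
\Big|\sum_{i\in B}P_{ii}-\frac{p|B|}n\Big|\le C\sqrt{k_n},\qquad
\Big|\sum_{i\in B,\,j\in B'}P_{ij}^2-\frac{|B||B'|}{n^2}k_n\Big|\le C\sqrt{k_n}.
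\end{equation}

Let $M_B=\sum_{i\in B}\tau_ig_ig_i^\top$. The identities
\[
\sum_{i\in A}\ell_i=\tr\{M_A(M_A+M_{A^c})^{-1}\}=p-\tr\{M_{A^c}(M_A+M_{A^c})^{-1}\}
\]
show that this sum increases with the weights in $A$ and decreases with the other weights. We may therefore replace $\tau_i$ by $(1+\eta)b$ on $A'$ and by $b$ elsewhere.

The leverages depend on $G$ only through its column space. Let the columns of $Q$ be an orthonormal basis of that space, and put $R_B=Q_B^\top Q_B$. As $0\le R_{A'}\le I_p$, we have $(I_p+\eta R_{A'})^{-1}\le I_p-\frac\eta{1+\eta}R_{A'}$. Thus
\[
\sum_{i\in A^c}\ell_i=\tr\{(I_p+\eta R_{A'})^{-1}R_{A^c}\}\le\sum_{i\in A^c}P_{ii}-\frac\eta{1+\eta}\sum_{i\in A',\,j\in A^c}P_{ij}^2 ,
\]
and \eqref{eq:P} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:free}]
The vector $\tTR-\tOR$ is a rotation equivariant function of $X$ and hence spherical, so the third claim follows from the second. By Lemma \ref{le:pert} it remains to show that $\sqrt n\|\hat\theta-\tilde\theta\|\toP0$ for $\hat\theta=\tTR$. For two arrays we write $\approx$ if, for every $\varepsilon>0$, the proportion of indices at which they differ by more than $\varepsilon$ tends to zero in probability.

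\emph{The weights.} Let $(\bar x,S)$ and $\omega_i$ be given by Definition \ref{def:t} for the data $X$, and let $d_i=\|x_i-\bar x\|_{S^{-1}}$. The scatter equation gives $\ave\omega_id_i^2=p$, so $\ave\omega_i=1$ and $\ave\omega_ix_ix_i^\top=S+\bar x\bar x^\top$. By the Cauchy-Schwarz inequality, $x_i^\top(S+\bar x\bar x^\top)^{-1}x_i\le1+d_i^2\le\nu+d_i^2$. Choose $\kappa>0$ such that the numbers $\tau_i=\omega_is_i^2/\kappa$ have median one. Then
\begin{equation}\label{eq:lev}
\ell_i(\tau)\le(p+\nu)/n\qquad\text{for all }i .
\end{equation}
For fixed $\eta$, Lemma \ref{le:cut} now gives $|A'||A^c|=o_\IP(n^2)$. The choices $b=1$ and $b=1/(1+\eta)$ show that $\tau_i\approx1$. In particular $\kappa=1/\ave(\tau_i/s_i^2)=O_\IP(1)$. Put
\[
\Gamma=\frac\kappa pS^{-1},\qquad M=\frac pn\sum_i\tau_ig_ig_i^\top=\Gamma^{-1}+\frac p\kappa\bar x\bar x^\top,
\]
so that $\hat\theta=\hat\theta(\Gamma)$. By passing to subsequences we may assume that $p/n\to0$ or that $\liminf p/n>0$.

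\emph{Case 1: $p/n\to0$.} Let $\tau_i'=\tau_i\chi_i^2\approx1$, so that $M=(p/n)\sum\tau_i'u_iu_i^\top$. By \eqref{eq:lev}, $\tau_i'\le2\|M\|$ for all $i$. There is a set $B$ of size $o_\IP(n)$ outside which $\tau_i'\to1$ uniformly in probability, and $(p/n)\|U_B\|^2\toP0$ by Lemma \ref{le:rm}(a). The same lemma then gives $\|M-I_p\|\le o_\IP(1)(1+\|M\|)$. Hence $\|M-I_p\|\toP0$ and $\max\tau_i'\le3$ w.h.p. Since $\bar x=\kappa\ave\tau_i'u_i/r_i$,
\[
\|\bar x\|/\kappa\le\|\ave u_i/r_i\|+n^{-1/2}\|U\|\{\ave(\tau_i'-1)^2/r_i^2\}^{1/2}=o_\IP(p^{-1/2}).
\]
Thus $\|\Gamma-I_p\|\toP0$, and Lemma \ref{le:pert} applies.

\emph{Case 2: $\liminf p/n>0$.} We proceed in three steps.

\emph{Step 1: a lower bound for all pairwise distances.} Let the columns of the $n\times(n-p)$ matrix $H$ be an orthonormal basis of the kernel of $G^\top$. Its rows $H_i^\top$ satisfy $\|H_i\|^2=1-P_{ii}$. The column spaces of $\diag(\tau)^{1/2}G$ and $\diag(\tau)^{-1/2}H$ are orthogonal complements (Gale duality). Therefore
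\[
1-\ell_i(\tau)=\tau_i^{-1}H_i^\top\Big(\sum_j\tau_j^{-1}H_jH_j^\top\Big)^{-1}H_i .
\]
The set $B=\{j:\tau_j>2\}$ has size $o_\IP(n)$. By Lemma \ref{le:rm}, w.h.p.\ every $b$ with $G^\top b=0$ satisfies
\[
\|b_B\|\le C\|G_B^\top b_B\|=C\|G_{B^c}^\top b_{B^c}\|\le C\|b_{B^c}\| .
\]
Hence $\sum\tau_j^{-1}H_jH_j^\top\ge\frac12H_{B^c}^\top H_{B^c}\ge cI_{n-p}$. By \eqref{eq:lev}, $1-\ell_i\ge(n-p)/(2n)$ for large $n$. So w.h.p.
\begin{equation}\label{eq:env}
\tau_i\le CT_i\quad\text{for all }i,\qquad\text{where }T_i=\frac{n(1-P_{ii})}{n-p}.
\end{equation}
As $1-P_{ii}$ has the $\mathrm{Beta}((n-p)/2,p/2)$ distribution, every moment of $T_i$ is bounded.

Let $\xi_{ij}^2=\sum_lT_l(g_l^\top u_{ij})^2$. For $l\notin\{i,j\}$ we have $g_l^\top u_{ij}\sim N(0,1/p)$, and always $|g_l^\top u_{ij}|\le\chi_l$. By the Minkowski and Cauchy-Schwarz inequalities, every moment of $\xi_{ij}$ is bounded. From \eqref{eq:env}, Lemma \ref{le:mom} and H\"older's inequality we obtain
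\begin{equation}\label{eq:low}
\|z_{ij}\|_{M^{-1}}\ge\frac{r_{ij}}{\|u_{ij}\|_M}\ge\frac{c\,r_{ij}}{\xi_{ij}},\qquad
\E\Big\{\frac{(1+r_1)\xi_{12}}{r_{12}}\Big\}^5=O(1),
\end{equation}
the first part holding w.h.p.\ for all $i\ne j$. As $n^2t_n^5\to0$, we have $\min\|z_{ij}\|_{M^{-1}}>4t_n$ w.h.p.

\emph{Step 2: a preliminary rate.} Let $e_i=\Gamma^{1/2}(x_i-\bar x)$, $e_{ij}=(e_i+e_j)/2$ and $D_i^2=\|e_i\|^2+\kappa\nu/p$. Definition \ref{def:t} gives
\begin{equation}\label{eq:frame}
D_i^2=\frac{p+\nu}{p}\,\frac{s_i^2}{\tau_i}\approx r_i^2,\qquad \ave\frac{e_ie_i^\top}{D_i^2}=\frac{I_p}{p+\nu}.
\end{equation}
In particular $\ave(e_i^\top e_j)^2/(D_iD_j)^2\le2/p$. By \eqref{eq:env}, $\ave D_i^{-2}=O_\IP(1)$.

The vector $\vartheta=\Gamma^{1/2}(\hat\theta-\bar x)$ is the spatial median of the $e_{ij}$. If $\|\vartheta\|>t_n$, convexity implies
\begin{equation}\label{eq:ray}
\ave v^\top u(t_nv-e_{ij})\le0\qquad\text{for }v=u(\vartheta).
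\end{equation}
Call a pair regular if $|e_i^\top e_j|\le D_iD_j/4$ and $D_{ij}=\max(D_i,D_j)\ge8t_n$. By Markov's inequality the other pairs form a proportion $O_\IP(p^{-1}+t_n^4)$, and each contributes at least $-1$ to \eqref{eq:ray}. Since $\kappa\nu/p=o_\IP(t_n^2)$, w.h.p.\ all regular pairs satisfy $4\|e_{ij}\|^2\ge D_{ij}^2/2$, and hence $D_{ij}/5\le\|t_nv-e_{ij}\|\le2D_{ij}$. Such a pair contributes at least
\[
\frac{t_n}{2D_{ij}}-\frac52\Big(\frac{|v^\top e_i|}{D_i}+\frac{|v^\top e_j|}{D_j}\Big).
\]
By \eqref{eq:frame}, the left side of \eqref{eq:ray} is thus at least $ct_n-O_\IP(p^{-1/2}+t_n^4)$, uniformly in $v$. This is positive w.h.p., so $\|\vartheta\|\le t_n$ w.h.p. Now $M^{-1}\le\Gamma$ and $\|\bar x\|_{M^{-1}}^2\le\kappa/p$ give $\|\hat\theta\|_{M^{-1}}\le2t_n$ w.h.p.

\emph{Step 3: the estimator as a weighted mean.} By Steps 1 and 2, w.h.p.\ for all $i\ne j$,
\[
W_{ij}=\|z_{ij}-\hat\theta\|_\Gamma^{-1}\le2\|z_{ij}\|_{M^{-1}}^{-1}\le C\xi_{ij}/r_{ij}.
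\]
The objective function is then differentiable at $\hat\theta$, and $\hat\theta=\sum W_ix_i/\sum W_i$ with $W_i=n^{-1}\sum_{j\ne i}W_{ij}$. By \eqref{eq:frame} and Step 2,
\[
(1+r_i)W_{ij}=\frac{1+r_i}{\|e_{ij}-\vartheta\|}\approx\frac{2(1+r_i)}{(r_i^2+r_j^2)^{1/2}} .
\]
Both arrays have empirical fifth moments of order $O_\IP(1)$, by \eqref{eq:low} and Lemma \ref{le:mom}. Their mean squared difference therefore tends to zero in probability. The right side is at most $2(1+1/r_j)$, so its average over $j$ has conditional variance $O(1/n)$ given $r_i$. With Lemma \ref{le:mom}(a) we conclude that
\begin{equation}\label{eq:W}
\ave(1+r_i)^2\{W_i-2w(r_i)\}^2\toP0 .
\end{equation}
Hence $\ave W_i\toP2\E w(\rho)$. As $\|U\|=O_\IP(1)$, also $\|\ave\{W_i-2w(r_i)\}r_iu_i\|=o_\IP(n^{-1/2})$. Thus $\sqrt n\|\hat\theta-\tilde\theta\|\toP0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:large}]
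Let $q=\lfloor n/2\rfloor$. The $y_i'$ are a nonsingular affine image of the spherical vectors $\sqrt{p/q}\,Ox_i$, where $O$ is a fixed $q\times p$ matrix with orthonormal rows. Their radii are $r_i'=r_i\sqrt{p/q}\,\|Ou_i\|$. The beta distribution of $\|Ou_i\|^2$ gives $\max|r_i'/r_i-1|\toP0$ and $\E(r_1')^{-3}=O(1)$. So Assumption \ref{as:r} holds with the same $\rho$, and Case 2 above gives \eqref{eq:W} with $r_i'$ in place of $r_i$.

The ratio $w(r_i')/w(r_i)$ lies between $1$ and $r_i/r_i'$, and $(1+s)w(s)$ is bounded. Hence \eqref{eq:W} also holds as written. Since $\|U\|=O_\IP(1)$ for $p\ge n/2$, the standardized error is $\tilde\theta+o_\IP(n^{-1/2})$ in norm, and Lemma \ref{le:pert} gives the first two conclusions.

For the third, split the difference $\Delta$ between the standardized error and $\tOR$ into its components in the row space of $O$ and in the orthogonal complement. The distribution of $\Delta$ is invariant under orthogonal transformations of each of these spaces. Let $v$ be a unit vector in one of them. If that space has dimension at least $p/4$, then $\sqrt p\,v^\top\Delta=O_\IP(\|\Delta\|)$, as required.

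In general we compare with $\tilde\theta$. The expansion in the proof of Theorem \ref{th:gain}, applied with $\Sigma=I_p$, and Lemma \ref{le:mom} give $\sqrt{np}\,v^\top(\tOR-\tilde\theta)\toP0$ and $\sqrt{np}\,v^\top\tilde\theta=O_\IP(1)$. It therefore suffices to show that $\sqrt{np}\,v^\top R\toP0$ for $R=\ave\{W_i-2w(r_i)\}x_i$. If $v$ is in the row space of $O$, use that $OR$ is spherical in $\mathbb R^q$ and that $\|UO^\top\|=O_\IP(\sqrt{q/p})$; by \eqref{eq:W}, $\|OR\|=o_\IP(\sqrt{q/(np)})$. If $v$ is in the complement, condition on all $r_i$ and $Ou_i$. The $W_i$ are then fixed, and the $v^\top u_i$ are independent and centered with variances $\varsigma_i=(1-\|Ou_i\|^2)/(p-q)$. So $\sqrt{np}\,v^\top R$ has conditional variance $\ave r_i^2\{W_i-2w(r_i)\}^2p\varsigma_i$. All moments of $p\varsigma_i$ are bounded, and the empirical fourth moment of $r_i\{W_i-2w(r_i)\}$ tends to zero by \eqref{eq:W} and the fifth moment bound of Step 3. The conditional variance thus tends to zero in probability.
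\end{proof}

\begin{proof}[Proof of Theorem \ref{th:nec}]
Let $\varepsilon\le1/2$ and $D=\diag(s_i)$, so that $X=DG$. The space
\[
\mathcal K=\{a\in\mathbb R^n:1_n^\top a=0,\ X^\top a=0\}
\]
has dimension $m$ almost surely, and two data matrices with the same $\mathcal K$ are affine images of each other. An affine equivariant estimator therefore has the form $\hat\theta=X^\top a$, where $1_n^\top a=1$ and $a$ depends only on $\mathcal K$. Adding an element of $\mathcal K$ to $a$ does not change $\hat\theta$.

Given $s=(s_i)$, the space $D\mathcal K$ is a uniformly distributed $m$-dimensional subspace of $\mathcal W=(D^{-1}1_n)^\perp$. On an extended probability space, choose an $n\times m$ matrix $Z$ with column space $\mathcal K$, conditionally independent of $G$ given $(s,\mathcal K)$, such that given $s$ the columns of $DZ$ are independent standard normal vectors in $\mathcal W$. Its rows $Z_i^\top$ satisfy $\max\|Z_i\|^2=o_\IP(n)$ and, w.h.p., $\ave\|Z_i\|^4\le C_m$ and $Z^\top D^2Z\ge nI_m/2$. Here $C_m$ denotes constants depending only on $m$.

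For any nonzero distance on the right and any vector $b$ determined by $(s,Z)$,
\begin{equation}\label{eq:dist}
\|G^\top b\|^2=\{1+o_\IP(1)\}\,\mathrm{dist}(b,D\mathcal K)^2 .
\end{equation}
To see this, write $b=b_1+b_2+b_3$ with $b_1\perp\mathcal W$, $b_2\in D\mathcal K$ and $b_3\in\mathcal W\ominus D\mathcal K$, and condition on $(s,Z)$. Then $G^\top b_2=0$, and $G^\top b_1\sim N_p(0,\|b_1\|^2I_p/p)$ is independent of the projection of $G$ on $\mathcal W$. This projection is an $(n-1)\times p$ Gaussian matrix with column space $\mathcal W\ominus D\mathcal K$. The two factors of its polar decomposition are independent, so $p\|G^\top b_3\|^2$ is $\|b_3\|^2$ times a chi-squared variable on $n-1$ degrees of freedom. As $(n-1)/p\to1$, \eqref{eq:dist} follows.

The map $D:1_n^\perp\to\mathcal W$ has Jacobian $(\ave s_i^{-2})^{1/2}\prod s_i$. The density of $Z$ given $s$, on the space $\{1_n^\top Z=0\}$, is thus a constant times
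\[
(\ave s_i^{-2})^{m/2}\prod_is_i^m\exp(-s_i^2\|Z_i\|^2/2).
\]
The first factor lies between two positive constants. Hence the conditional distribution of $s$ given $Z$ has a density at most $C_m$ with respect to the product measure $\mathbb Q_Z$ under which $s_i^2=1\pm\varepsilon$ with probabilities proportional to $s_i^m\exp(-s_i^2\|Z_i\|^2/2)$. The mean $v_i$ of $s_i^2$ under $\mathbb Q_Z$ satisfies
\[
|v_i-1|=\varepsilon\,\Big|\tanh\Big(\frac m4\log\frac{1+\varepsilon}{1-\varepsilon}-\frac\varepsilon2\|Z_i\|^2\Big)\Big|\le\varepsilon^2(m+\|Z_i\|^2).
\]
Add an element of $\mathcal K$ to $a$ so that $\sum v_ia_iZ_i=0$. Then $a$ is a function of $Z$. Chebyshev's inequality under $\mathbb Q_Z$ and the bound on the density give
\[
Z^\top D^2a=o_\IP(\sqrt n\|a\|),\qquad \sum_ia_is_i^2/v_i=1+O_\IP(\|a\|),
\]
\[
\ave s_i^2/v_i^2=\ave v_i^{-1}+o_\IP(1),\qquad \ave v_i=\ave s_i^2+o_\IP(1)=1+o_\IP(1).
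\]
By the first relation, the projection of $Da$ on $D\mathcal K$ has length $o_\IP(\|a\|)$. So \eqref{eq:dist} gives $\|\hat\theta\|=\{1+o_\IP(1)\}\|Da\|$. By the next two relations and the Cauchy-Schwarz inequality,
\[
1\le\sqrt n\,\|Da\|\,\{(\ave v_i^{-1})^{1/2}+o_\IP(1)\}.
\]
Since $v_i^{-1}\le2-v_i+2(v_i-1)^2$, the last relation gives $\ave v_i^{-1}\le1+C_m\varepsilon^4+o_\IP(1)$. Thus $n\|\hat\theta\|^2\ge1-C_m\varepsilon^4-o_\IP(1)$.

Finally $\rho^2=1\pm\varepsilon$, and correspondingly $w(\rho)\propto1+(1\pm\varepsilon)^{-1/2}$. So $w(\rho)/\E w(\rho)=1\mp t$ with $t=\varepsilon/4+O(\varepsilon^3)$, and
\[
\sigma^2=1-2\varepsilon t+t^2=1-\tfrac7{16}\varepsilon^2+O(\varepsilon^4).
\]
For small $\varepsilon$ the claim holds with $\eta=\varepsilon^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sr}]
By affine equivariance we may take $Y=X$. Suppose that the claim is false. Along a subsequence we can then choose deterministic realizations of $(r_i,u_i,\chi_i)$, with distinct $x_i$, which have the following properties:
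\begin{itemize}
\item there is a solution $(\theta,S)$ with $\sqrt n\|\theta\|\le L$;
\item the conclusions of Lemmas \ref{le:rm} and \ref{le:cut} hold, and in particular $\|U\|\le C$;
\item the empirical distribution of the $r_i$ converges to that of $\rho$, and $\ave r_i^{-3}\le C$.
\end{itemize}
We derive a contradiction. An array is called tight if its empirical distributions are tight.

\emph{Step 1: the signed-ranks are short.} Let $b_{ij}=u(e_i+e_j)$, $d_i=\|e_i\|$ and $\sum q_iq_i^\top=\kappa I_p$. Since $\sum q_i=0$,
\[
0\le n^{-2}\sum_{i,j}\|b_{ij}-q_i-q_j\|^2\le1-2\ave\|q_i\|^2=1-2\kappa p/n .
\]
Therefore
\begin{equation}\label{eq:short}
\max_i\|q_i\|^2\le\kappa\le\frac n{2p}\to\frac1{2\gamma}<1 .
\end{equation}

\emph{Step 2: the residuals are nearly orthogonal.} For a unit vector $v$ let $\epsilon_i=\mathrm{sign}(v^\top e_i)$. All terms $(\epsilon_i+\epsilon_j)v^\top b_{ij}$ are nonnegative, and their mean over all $(i,j)$ is $2\ave\epsilon_iv^\top q_i\le2\sqrt{\kappa/n}$. If $v^\top u(e_i)\ge\varepsilon$ and $v^\top u(e_j)\ge\varepsilon$, then $v^\top b_{ij}\ge\varepsilon$. The proportion of $i$ with $v^\top u(e_i)\ge\varepsilon$ is thus at most $\varepsilon^{-1/2}(\kappa/n)^{1/4}$. Hence
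\begin{equation}\label{eq:orth}
\sup_{\|v\|=1}\ave|v^\top u(e_i)|\to0 .
\end{equation}
It follows that, uniformly in $i$, $b_{ij}=(e_i+e_j)(d_i^2+d_j^2)^{-1/2}+o(1)$ for all but $o(n)$ indices $j$. By \eqref{eq:orth} the vector $n^{-1}\sum_{j\ne i}e_j(d_i^2+d_j^2)^{-1/2}$ also tends to zero uniformly. We obtain
\begin{equation}\label{eq:qw}
\max_i\|q_i-\hat w_ie_i\|\to0,\qquad\text{where }\hat w_i=\frac1n\sum_{j\ne i}(d_i^2+d_j^2)^{-1/2}.
\end{equation}
These weights are finite, because at most one $d_i$ is zero. If the indices are ordered by increasing $d_i$, then $\hat w_i$ decreases and $\hat w_id_i\le1$ increases. Also $\ave\hat w_id_i\ge(n-1)/(2n)$, so $\kappa\ge c$.

\emph{Step 3: the residuals are bounded.} Let $Q$ and $F$ have rows $q_i^\top$ and $\hat w_ie_i^\top$. Let $\Pi$ be the projection onto the column space of $\diag(\hat w_i)X$. This space, enlarged by one vector, contains the columns of $F=\diag(\hat w_i)(X-1_n\theta^\top)S^{-1/2}$. Both $\Pi$ and $QQ^\top/\kappa$ are projections of rank $p$, so
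\[
\|\Pi-QQ^\top/\kappa\|_F^2=2\tr\{(I_n-\Pi)QQ^\top/\kappa\}\le2+2\|Q-F\|_F^2/\kappa=o(n).
\]
With $\tau_i=\hat w_i^2s_i^2$, a comparison of the diagonals gives
\begin{equation}\label{eq:levq}
\sum_i|\ell_i(\tau)-\hat w_i^2d_i^2/\kappa|=o(n).
\end{equation}
Rescale $S$ so that the $\hat w_i$ have median one. We claim that $(\log\hat w_i)$ is tight. Otherwise, along a subsequence, a positive part of the mass escapes to $+\infty$ or $-\infty$. By a diagonal argument there are then $b_n>0$ and $R_n\to\infty$ such that only $o(n)$ weights lie in $[b_n/R_n,b_nR_n]$, while $A_0=\{i:\hat w_i>b_n\}$ and its complement both have at least $cn$ elements.

As $(\log s_i)$ is tight, the sets $\{\tau_i>b_n^2\}$ and $\{\tau_i\ge2b_n^2\}$ differ from $A_0$ in $o(n)$ indices. Lemma \ref{le:cut} gives $\sum_{A_0}\ell_i\ge p|A_0|/n+cn$. But $A_0$ consists of the indices with the smallest values of $\hat w_id_i$, so \eqref{eq:levq} gives $\sum_{A_0}\ell_i\le p|A_0|/n+o(n)$. This proves the claim.

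Since $d_i\le1/\hat w_i$, the array $(d_i)$ is tight. If $\max d_i\to\infty$ along a subsequence, the corresponding $\hat w_id_i$ tends to one, which contradicts \eqref{eq:short} and \eqref{eq:qw}. Hence $\max d_i\le C$, and
\begin{equation}\label{eq:Wlow}
W_i=\frac1n\sum_{j:\,e_i+e_j\ne0}\|e_i+e_j\|^{-1}\ge c\qquad\text{for all }i .
\end{equation}

\emph{Step 4: the array $(W_i)$ is tight.} Otherwise, along a subsequence, there are $\varepsilon_n\to0$ and at least $cn$ indices $i$ which have a partner $j$ with $\|e_i+e_j\|\le\varepsilon_n$. Take a maximal family of disjoint pairs $i\ne i'$ with $\|e_i\pm e_{i'}\|\le2\varepsilon_n$ for one of the two signs, and let $N$ be its size. Among the unpaired indices, at most one is its own partner. The partners of the others are paired and distinct. Hence $4N+1\ge cn$. After discarding some pairs we may assume that $cn\le N\le c_0n/2$ and that $r_i\ge c$ for all paired indices.

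Let $R$ be the $N\times n$ matrix which forms these sums and differences. By Lemma \ref{le:rm}(b), all $N$ singular values of $RX$ are at least $c$. The same holds for $N-1$ singular values of $R(X-1_n\theta^\top)$. Let $\Pi'$ be the projection onto the span of the corresponding right singular vectors. Then
\[
c^2\|S^{-1/2}\Pi'\|_F^2\le\|R(X-1_n\theta^\top)S^{-1/2}\|_F^2\le4N\varepsilon_n^2=o(n).
\]
For fixed $K$ and $B=\{i:\hat w_i(1+r_i)\le K\}$ we get
\[
\|F_B\Pi'\|_F\le K(\|U\|+L)\|S^{-1/2}\Pi'\|_F=o(\sqrt n).
\]
By \eqref{eq:qw} and $\|q_i\|\le1$, it follows that $\kappa(N-1)=\|Q\Pi'\|_F^2\le|B^c|+o(n)$. For large $K$ this contradicts the tightness of $(\hat w_i)$ and $(r_i)$.

\emph{Step 5: the contradiction.} The equation $\sum q_i=0$ reads $U^\top a=(\sum W_i)\theta$, where $a_i=W_ir_i$. By \eqref{eq:Wlow} and $\E\rho^2=\infty$, we have $\|a\|^2/n\to\infty$.

Fix $\varepsilon\le c_0$. By Step 4 there is a $K$ such that $B=\{i:\max(W_i,r_i)>K\}$ has at most $\varepsilon n$ elements. Then $\|a_{B^c}\|\le K^2\sqrt n$, and H\"older's inequality gives
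\[
\sum_iW_i\le Kn+\|a_B\|\Big(\sum_{i\in B}r_i^{-2}\Big)^{1/2}\le Kn+C\varepsilon^{1/6}\sqrt n\,\|a_B\| .
\]
By Lemma \ref{le:rm}(b),
\[
\tfrac12\|a_B\|\le\|U^\top a\|+\|U\|\,\|a_{B^c}\|\le CL\varepsilon^{1/6}\|a_B\|+(LK+CK^2)\sqrt n .
\]
For small $\varepsilon$ this implies $\|a\|=O(\sqrt n)$, which is the required contradiction.
\end{proof}

\end{document}
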